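# Inference from the range of weighted regressions with a finite number of heterogeneous clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear regression with one observation from each of $q$ clusters and $p$ fixed regressors. Let $\tau$ be the smallest number of clusters whose removal leaves a given coefficient unidentified. I show that if the errors are independent and normal with arbitrary variances, the range of all weighted least squares estimates of that coefficient lies above its true value with probability at most $2^{-\tau}$. For normal errors, this extends Hagemann's bound for the two-sample permutation test to every design. For independent symmetric errors I prove the weaker bound $\exp(-\tau/8)$. I also study 95% intervals that are valid for all independent symmetric errors. Their minimax expected length under standard normal errors lies between constant multiples of $s_5$ and $\sqrt p\,s_5$, where $s_5$ is the largest standard error obtainable by deleting five clusters. The factor $\sqrt p$ cannot be improved.

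## 1. Introduction

Studies with few clusters often reduce each cluster to one statistic and regress these statistics on a treatment variable and some cluster-level controls (Donald and Lang, 2007). The statistics differ in precision and their variances are hard to estimate, so it is unclear how the regression should be weighted. A common response is to compare several weightings (Solon, Haider, and Wooldridge, 2015). In this paper, I ask how much evidence the sign of an estimate provides if no weighting can change it.

Theorem 2.1 of Hagemann (2019) answers this question in one design, although it is not phrased that way. With $q_1$ treated and $q_0$ control clusters, his permutation test at its largest useful critical value rejects when every treated statistic exceeds every control statistic. Apart from ties, this is the event that every weighted comparison of means is positive. Under independent symmetric errors, its worst-case null probability is $2^{-(q_1\wedge q_0)}$. The proof forms $q_1\wedge q_0$ disjoint pairs of clusters. That device loses most of its force with covariates: if $p$ regressors are in general position, each estimate needs $p$ clusters and only $\lfloor q/p\rfloor$ estimates can be disjoint.

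My main result is that disjointness is not needed. Let $\tau$ be the smallest number of clusters whose removal leaves the coefficient of interest unidentified. Under independent normal errors with arbitrary variances, all weighted least squares estimates exceed the true coefficient with probability at most $2^{-\tau}$. For regressors in general position, $\tau=q-p+1$. The range of the estimates is then a 95% confidence interval once $q\ge p+5$, whereas disjoint subsamples require $q\ge 6p$. For errors that are only independent and symmetric, I obtain $\exp(-\tau/8)$ in every design and $2^{-\tau}$ in some. I do not know whether $2^{-\tau}$ holds for symmetric errors in all designs.

The range can be long, because it includes estimates that ignore the most informative clusters. My second result shows that a cost of this kind is unavoidable if validity is required for all independent symmetric errors. Up to a factor that depends only on $p$, the minimax expected length of a 95% interval under standard normal errors is the standard error that remains after the five most informative clusters are deleted. This holds for every $q$ and every full-rank design, with no condition on leverage.

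Gilstein and Leamer (1983) describe the set of weighted regression estimates geometrically. The coverage guarantees I know for ranges of estimates rest on independent subsamples, as in the HulC of Kuchibhotla, Balakrishnan, and Wasserman (2024). The sign-change tests of Canay, Romano, and Shaikh (2017) and Halkiewicz (2026) also need disjoint sets of observations that each identify the parameter. Ibragimov and Müller (2016) cover two-sample comparisons. For general designs with normal errors, Pötscher and Preinerstorfer (2021) obtain valid critical values for robust $t$ statistics by numerical maximization over the variances. Their intervals may well be shorter than the range, but the bound here is in closed form and needs no standard errors.

Csáji, Campi, and Weyer (2015) construct finite-sample confidence regions under symmetric errors. In the location model, Lanke (1974) and Zinovev (2026) show that distribution-free intervals must be unbounded below certain levels, and my lower bound on length quantifies their construction. Broderick, Giordano, and Meager (2020) use the deletion of a few observations as a diagnostic. I am not aware of earlier work that ties such deletions to minimax length.

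I write $\|\cdot\|$ for the Euclidean norm and $M\preceq N$ if $N-M$ is positive semidefinite. A set used as a subscript on a data vector or matrix selects rows. The determinant of an empty matrix is $1$. Proofs are collected in the appendix.

## 2. The range of weighted estimates with heterogeneous errors

This section bounds the probability that the range of weighted estimates misses the true coefficient. Suppose
$$X_k=\delta d_k+w_k'\beta+\varepsilon_k,\qquad 1\le k\le q. \tag{1}$$
In matrix form, $X=Z\theta+\varepsilon$, where $\theta=(\delta,\beta')'$ and $Z=[d,W]$ is a fixed $q\times p$ matrix of rank $p$ with rows $z_k'$. The parameter of interest is $\delta$. Removing a set of clusters leaves $\delta$ unidentified exactly when $d$ is a linear combination of the controls on the remaining clusters. The smallest such set has size
$$\tau=\min_{b\in\mathbb R^{p-1}}\bigl|\{k: d_k\ne w_k'b\}\bigr|. \tag{2}$$
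In the two-sample problem, $\tau=q_1\wedge q_0$. If any $p$ rows of $Z$ are linearly independent, then $\tau=q-p+1$.

Let $\hat\delta(\lambda)$ be the least squares estimate with weights $\lambda\in(0,\infty)^q$, and let $L(X)$ and $U(X)$ be its infimum and supremum over $\lambda$. Call a set $J$ of $p$ clusters *elemental* if $Z_J$ is invertible. The first entry of $Z_J^{-1}X_J$ is an estimate of $\delta$, which I write as $c_J'X$ with $c_J\in\mathbb R^q$.

By Jacobi's formula (see Wu, 1986), $\hat\delta(\lambda)$ is the average of the $c_J'X$ with weights proportional to $\det(Z_J)^2\prod_{k\in J}\lambda_k$. Sending the $\lambda_k$ outside $J$ to zero isolates $c_J'X$. Hence
$$L(X)=\min_J c_J'X,\qquad U(X)=\max_J c_J'X, \tag{3}$$
where $J$ ranges over the elemental sets. In the two-sample problem, $L(X)$ is the smallest treated observation minus the largest control observation.

**Theorem 2.1 (Size for heterogeneous normal errors).** *Suppose the $\varepsilon_k\sim N(0,\sigma_k^2)$ are independent. For every $Z$ of rank $p$,*
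$$\sup_{\sigma_1,\dots,\sigma_q>0}P\bigl(L(X)>\delta\bigr)\le 2^{-\tau}.$$
*For all $1\le p\le q$, there is a design with $\tau=q-p+1$ for which equality holds.*

The same bound applies to the event $U(X)<\delta$. The interval $[L(X),U(X)]$ therefore has coverage at least $1-2^{1-\tau}$, which exceeds 95% if $\tau\ge6$ and 99% if $\tau\ge8$.

The union of the usual Student intervals over all weightings is trivially valid, because one weighting is the efficient one. Theorem 2.1 says that the point estimates alone are enough once $\tau$ is moderately large.

The theorem rests on the following substitute for disjoint subsamples.

**Lemma 2.2 (Packing of elemental estimators).** *Let $n_J=c_J/\|c_J\|$. There are weights $\omega_J>0$, indexed by the elemental sets, such that*
$$\sum_J\omega_J\,n_Jn_J'\preceq I_q\qquad\text{and}\qquad\sum_J\omega_J\ge\tau .$$

If there were $\tau$ estimators with disjoint supports, they would satisfy both inequalities with unit weights. The lemma shows that the two inequalities can always be achieved, however much the supports overlap. For normal errors, the Brascamp–Lieb inequality turns them into the same bound that independence would give. The argument also tolerates random scales and some correlation across clusters.

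**Corollary 2.3 (Scale mixtures and correlated errors).**

*(i) Suppose $\varepsilon_k=\sigma_k\xi_k$, where $\xi\sim N(0,I_q)$ is independent of the positive and possibly dependent random variables $\sigma_1,\dots,\sigma_q$. Then $P(L(X)>\delta)\le2^{-\tau}$.*

*(ii) Suppose $\varepsilon$ is a nondegenerate normal vector with mean zero. If $\kappa$ is the ratio of the largest to the smallest eigenvalue of its correlation matrix, then $P(L(X)>\delta)\le 2^{-\tau/\kappa}$.*

Under symmetry alone, the worst-case size still decays exponentially in $\tau$, at a rate that does not depend on the number of regressors.

**Theorem 2.4 (Size for heterogeneous symmetric errors).** *For every $Z$ of rank $p$,*
$$2^{-\tau}\le\sup P\bigl(L(X)>\delta\bigr)\le\exp(-\tau/8),$$
*where the supremum is over all independent errors that are symmetric about zero. The supremum equals $2^{-\tau}$ if every $c_J$ has at most two nonzero entries.*

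The last condition holds for any treatment variable $d$ if the controls consist of an intercept or of a full set of stratum indicators. It includes the two-sample case of Hagemann (2019).

## 3. The length of valid intervals

I now ask how short an interval can be if it must be valid under symmetry alone. For a set $A$ of clusters, define $s(A)\in(0,\infty]$ and $s_j$ by
$$s(A)^{-2}=\min_b\sum_{k\notin A}(d_k-w_k'b)^2,\qquad s_j=\max_{|A|\le j}s(A). \tag{4}$$
With unit error variances, $s(A)$ is the standard error of the least squares estimate of $\delta$ after $A$ is deleted. The usual standard error is $s_0$.

Call an interval $I(X)$ *valid at level $\alpha$* if it contains $\delta$ with probability at least $1-\alpha$ for every $\theta$ and all independent errors that are symmetric about zero. Define
$$\ell_\alpha(Z)=\inf_I\ \sup_\theta\ \mathrm E\,\mathrm{length}\bigl(I(Z\theta+\xi)\bigr),\qquad \xi\sim N(0,I_q),$$
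where the infimum is over the valid intervals.

**Theorem 3.1 (Minimax length).** *Let $j\ge1$ be an integer and let $2^{-j}<\alpha<2^{1-j}$. There are constants $c_\alpha,C_\alpha\in(0,\infty)$, depending only on $\alpha$, with the following properties.*

*(i) For every $q$ and every $q\times p$ design $Z$ of rank $p$,*
$$\sqrt{2\pi}\,(1-2^{j-1}\alpha)^2\,s_j\le\ell_\alpha(Z)\le C_\alpha\sqrt p\;s_j .$$

*(ii) If $\alpha<1/2$ and $p\ge 8j(j+1)$ is a power of two, there is a design with $p$ regressors for which $s_j<\infty$ and $\ell_\alpha(Z)\ge c_\alpha\sqrt p\;s_j$.*

*Remarks.* (i) The number of deleted clusters is $j=4$ for 90% intervals, $j=5$ for 95% intervals, and $j=7$ for 99% intervals. In the two-sample problem with $6\le q_1\le q_0$, we have $s_5^2=1/(q_1-5)+1/q_0$.

(ii) Length is evaluated at equal variances. Any other benchmark profile of positive variances is covered by rescaling the rows of (1), which preserves the class of symmetric errors.

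(iii) The upper bound uses a different interval from $[L(X),U(X)]$. It is explicit and centered at the ordinary least squares estimate. Its constant is large, and I do not propose it for applied work.

## 4. Inference with heterogeneous clusters

This section applies Theorem 2.1 when (1) holds only in the limit. Suppose cluster $k$ yields a scalar estimate $\hat\gamma_{n,k}$ of $\delta d_k+w_k'\beta$. The number of clusters is fixed and the sample size $n$ grows.

**Example 4.1 (Difference in differences with a dose).** Suppose region $k$ receives a policy at intensity $d_k$, and $\hat\gamma_{n,k}$ is the change in its average outcome. The term $w_k'\beta$ lets untreated trends depend on regional characteristics.

With seven regions, doses $1,\dots,7$, and only an intercept, $\tau=6$. Under independent symmetric errors, the range of the pairwise slopes has coverage at least $31/32$. Three disjoint pairs certify only $3/4$.

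With nine regions, an intercept, and two further controls in general position, $\tau$ is again $6$. Under independent normal errors, the range of the 126 elemental estimates has coverage at least $31/32$. Only two disjoint subsamples identify $\delta$, and they certify $1/2$. $\square$

Allow the parameter $\theta_n$, with first entry $\delta_n$, to depend on $n$. Assume the convergence in distribution
$$\sqrt n\,(\hat\gamma_n-Z\theta_n)\rightsquigarrow N\bigl(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_q^2)\bigr) \tag{5}$$
for unknown $\sigma_1,\dots,\sigma_q>0$. Write $\sigma_J^2=\sum_kc_{J,k}^2\sigma_k^2$ and let $\Phi$ be the standard normal distribution function.

**Theorem 4.2 (Asymptotic size and power).** *Suppose (5) holds. If $\delta_n=0$, then $\lim_n P(L(\hat\gamma_n)>0)\le2^{-\tau}$. If $\sqrt n\,\delta_n\to\infty$, then $P(L(\hat\gamma_n)>0)\to1$. If $\sqrt n\,\delta_n\to h\in(0,\infty)$, then*
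$$\lim_{n}P\bigl(L(\hat\gamma_n)>0\bigr)\ge1-\sum_J\Phi(-h/\sigma_J).$$

The test rejects $\delta=0$ in favor of $\delta>0$ if all elemental estimates are positive. It requires at most $\binom qp$ small regressions and does not depend on how the clusters are labeled.

## References

Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376, 251–260.

Ball, K. (1991). Volume ratios and a reverse isoperimetric inequality. *Journal of the London Mathematical Society* 44, 351–359.

Brascamp, H. J. and E. H. Lieb (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics* 20, 151–173.

Broderick, T., R. Giordano, and R. Meager (2020). An automatic finite-sample robustness metric. arXiv:2011.14999.

Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

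Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

Csáji, B. C., M. C. Campi, and E. Weyer (2015). Sign-perturbed sums. *IEEE Transactions on Signal Processing* 63, 169–181.

Dereziński, M. and M. K. Warmuth (2017). Unbiased estimates for linear regression via volume sampling. arXiv:1705.06908.

Donald, S. G. and K. Lang (2007). Inference with difference-in-differences and other panel data. *Review of Economics and Statistics* 89, 221–233.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9, 290–308.

Gilstein, C. Z. and E. E. Leamer (1983). The set of weighted regression estimates. *Journal of the American Statistical Association* 78, 942–948.

Hagemann, A. (2019). Permutation inference with a finite number of heterogeneous clusters. arXiv:1907.01049.

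Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Ibragimov, R. and U. K. Müller (2016). Inference with few heterogeneous clusters. *Review of Economics and Statistics* 98, 83–96.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024). The HulC: confidence regions from convex hulls. *Journal of the Royal Statistical Society B* 86, 586–622.

Lanke, J. (1974). Interval estimation of a median. *Scandinavian Journal of Statistics* 1, 28–32.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6, 556–571.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A* 47, 124–133.

Pötscher, B. M. and D. Preinerstorfer (2021). Valid heteroskedasticity robust testing. arXiv:2104.12597.

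Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Schmuckenschläger, M. (1999). An extremal property of the regular simplex. *Convex Geometric Analysis*, MSRI Publications 34, 199–202.

Solon, G., S. J. Haider, and J. M. Wooldridge (2015). What are we weighting for? *Journal of Human Resources* 50, 301–316.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Annals of Statistics* 14, 1261–1295.

Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.

## Appendix A. Proofs

Because $c_J'Z=(1,0,\dots,0)$, we have $L(X)=\delta+L(\varepsilon)$. A *random sign* is a variable that is uniform on $\{-1,1\}$.

**Proof of Lemma 2.2.** The weights come from the volume sampling distribution of $W$ (see Dereziński and Warmuth, 2017). For any set $J$ of $p$ clusters, define $b_J\in\mathbb R^q$ by $b_J'x=\det[x_J,W_J]$. Expansion along the first column gives
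$$\|b_J\|^2=\sum_{F\subset J,\ |F|=p-1}\det(W_F)^2 .$$
If $J$ is elemental, Cramer's rule gives $c_J=b_J/\det Z_J$. For such $J$, put $\omega_J=\|b_J\|^2/\det(W'W)>0$.

By the Cauchy–Binet formula, for every $x\in\mathbb R^q$,
$$\sum_{J\text{ elemental}}\omega_J(n_J'x)^2\le\sum_{|J|=p}\frac{\det[x_J,W_J]^2}{\det(W'W)}=\frac{\det\bigl([x,W]'[x,W]\bigr)}{\det(W'W)} .$$
The right-hand side is the squared distance from $x$ to the column space of $W$, so it is at most $\|x\|^2$. This proves the first inequality.

Changing the order of summation gives
$$\sum_J\omega_J=\sum_{|F|=p-1}\frac{\det(W_F)^2}{\det(W'W)}\,\bigl|\{k\notin F:F\cup\{k\}\text{ is elemental}\}\bigr| .$$
Suppose $\det W_F\ne0$ and let $b=W_F^{-1}d_F$. Then $d_k=w_k'b$ for $k\in F$, and for $k\notin F$,
$$|\det Z_{F\cup\{k\}}|=|\det W_F|\,|d_k-w_k'b| .$$
By (2), this is nonzero for at least $\tau$ values of $k$. The ratios $\det(W_F)^2/\det(W'W)$ sum to one by Cauchy–Binet, so $\sum_J\omega_J\ge\tau$. $\square$

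The next proof uses the inequality of Brascamp and Lieb (1976) in the form given by Ball (1989). *If unit vectors $n_i\in\mathbb R^q$ and weights $\omega_i>0$ satisfy $\sum_i\omega_in_in_i'=I_q$, then for all integrable $f_i\colon\mathbb R\to[0,\infty)$,*
$$\int_{\mathbb R^q}\prod_if_i(n_i'x)^{\omega_i}\,dx\le\prod_i\Bigl(\int f_i\Bigr)^{\omega_i}. \tag{6}$$
Its application to intersections of half-spaces follows Ball (1991) and Schmuckenschläger (1999).

**Proof of Theorem 2.1 and Corollary 2.3.** I first show that if unit vectors $n_i$ and weights $\omega_i>0$ satisfy $\sum_i\omega_in_in_i'\preceq I_q$ and $\xi\sim N(0,I_q)$, then
$$P(n_i'\xi>0\text{ for all }i)\le2^{-\sum_i\omega_i}. \tag{7}$$
Enlarge the system by the unit eigenvectors of $I_q-\sum_i\omega_in_in_i'$ that have positive eigenvalues, using these eigenvalues as weights. The enlarged system sums to $I_q$, and taking traces shows that its weights sum to $q$.

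Let $\varphi$ be the standard normal density. The product of $\varphi(n_i'x)^{\omega_i}$ over the enlarged system is $(2\pi)^{-q/2}\exp(-\|x\|^2/2)$. Now (7) follows from (6) with $f_i=\varphi1_{(0,\infty)}$ for the original vectors and $f_i=\varphi$ for the added ones.

Dividing row $k$ of (1) by $\sigma_k$ changes neither $\tau$ nor any elemental estimate, so we may assume $\varepsilon\sim N(0,I_q)$. The event $L(X)>\delta$ says that $n_J'\varepsilon>0$ for every elemental $J$. Lemma 2.2 and (7) give the bound $2^{-\tau}$. Conditioning on the scales gives Corollary 2.3(i).

For Corollary 2.3(ii), rescale the rows so that $\varepsilon=\Gamma^{1/2}\xi$, where $\Gamma$ is the correlation matrix. The unit vectors $\tilde n_J=\Gamma^{1/2}n_J/\|\Gamma^{1/2}n_J\|$ satisfy
$$\sum_J\omega_J\tilde n_J\tilde n_J'\preceq\Gamma/\lambda_{\min}(\Gamma)\preceq\kappa I_q .$$
Apply (7) to these vectors with weights $\omega_J/\kappa$.

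For equality in the theorem, take $d_k=k^{p-1}$ and $w_k=(1,k,\dots,k^{p-2})'$. Every set of $p$ clusters is elemental, so $\tau=q-p+1$. The elemental estimates are divided differences,
$$c_J'\varepsilon=\sum_{k\in J}\frac{\varepsilon_k}{\prod_{l\in J\setminus\{k\}}(k-l)},$$
and the coefficient on the largest index in $J$ is positive. Let $\varepsilon_k=M^k\xi_k$. Almost surely, for all large $M$, each $c_J'\varepsilon$ has the sign of $\xi_{\max J}$. As $M\to\infty$, the probability that $L(X)>\delta$ therefore tends to $P(\xi_p>0,\dots,\xi_q>0)=2^{-\tau}$. $\square$

**Proof of Theorem 2.4.** For the lower bound, choose $u=d-Wb$ with $\tau$ nonzero entries and let $\varepsilon_k=S_ku_k$ with independent random signs $S_k$. With probability $2^{-\tau}$ we have $\varepsilon=u$, and then $L(\varepsilon)=1$.

For the upper bounds, condition on $a_k=|\varepsilon_k|$ and write $\varepsilon_k=S_ka_k$. Let $\mathcal F$ be the set of sign vectors for which $L(\varepsilon)>0$. We must bound $|\mathcal F|/2^q$ and may assume that $\mathcal F$ is nonempty. A sufficiently small change in $a$ removes no element of $\mathcal F$, so we may take all $a_k>0$. After rescaling the rows, we may take all $a_k=1$.

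I use a coupling due to Marton (1996). Let $\nu$ be the uniform distribution on $\mathcal F$, and let $V_1,\dots,V_q$ be independent and uniform on $(-1,1)$. Define recursively
$$x_k=\operatorname{sign}(V_k),\qquad y_k=\operatorname{sign}(V_k+\mu_k),$$
where $\mu_k$ is the mean under $\nu$ of the $k$th coordinate given that the earlier ones equal $y_1,\dots,y_{k-1}$. Then $x$ is uniform on $\{-1,1\}^q$ and $y$ has law $\nu$. The chain rule for relative entropy and Pinsker's inequality give
$$\log(2^q/|\mathcal F|)\ge\tfrac12\sum_k\mathrm E\mu_k^2 .$$

The variable $\mu_k$ is a function of $V_1,\dots,V_{k-1}$, and
$$\mathrm E(y_k-x_k\mid x,V_1,\dots,V_{k-1})=2\mu_k1\{x_k\mu_k<0\}.$$
The right-hand side has second moment $2\mathrm E\mu_k^2$. By Jensen's inequality, $\bar y=\mathrm E(y\mid x)$ therefore satisfies
$$\mathrm E\|\bar y-x\|^2\le4\log(2^q/|\mathcal F|).$$

On the other hand, $\bar y$ is an average of elements of $\mathcal F$, so $n_J'\bar y>0$ for every elemental $J$. Lemma 2.2 gives
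$$\|\bar y-x\|^2\ge\sum_J\omega_J\bigl(n_J'(\bar y-x)\bigr)^2\ge\sum_J\omega_J(n_J'x)^21\{n_J'x<0\}.$$
Each $n_J'x$ is symmetric with unit variance, so the last sum has expectation at least $\tau/2$. Hence $|\mathcal F|/2^q\le\exp(-\tau/8)$.

Finally, suppose each $c_J$ has at most two nonzero entries. Let $k(J)$ be the index of an entry of largest absolute value. The inequality $c_J'S>0$ determines $S_{k(J)}$. It thus suffices to show that $A=\{k(J):J\text{ elemental}\}$ has at least $\tau$ elements.

If $|A|<\tau$, then $\delta$ is identified without $A$. The vector $(1,0,\dots,0)'$ is then a combination of linearly independent $z_k$ with $k\notin A$. Extend these rows to an elemental set $J$. The coefficients in a basis are unique, so $c_J$ vanishes on $A$. This contradicts $k(J)\in A$. $\square$

The proof of Theorem 3.1 needs two lemmas. The first uses the leverage-reducing reweighting of Cohen et al. (2015).

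**Lemma A.1.** *For every $j\ge1$, the clusters can be partitioned into at most $4jp+1$ groups such that $s(B)\le\sqrt2\,s_j$ whenever $B$ is a union of at most $j$ groups.*

*Proof.* Let $\eta=1/(4j)$ and $t>0$. For $x\in(-\infty,0]^q$, put
$$M(x)=tI_p+\sum_k\exp(x_k)z_kz_k' .$$
The function $\log\det M(x)-\eta\sum_kx_k$ tends to infinity as $\|x\|\to\infty$, so it has a minimizer $x$. Write $M=M(x)$ and $h_k=\exp(x_k)z_k'M^{-1}z_k$. The first-order conditions give $h_k\le\eta$, with equality if $x_k<0$. In addition, $\sum_kh_k\le p$ and $\exp(x_k)z_kz_k'\preceq h_kM$.

Make each cluster with $x_k<0$ a group by itself. Add the other clusters one at a time to a group, and start a new group as soon as its $h_k$ sum to at least $\eta$. Every group has a sum of at most $2\eta$, and all but at most one have a sum of at least $\eta$. There are therefore at most $p/\eta+1$ groups.

Write $B=A\cup G$, where $A$ consists of $a$ groups of the first kind, $G$ consists of $b$ groups of the second kind, and $a+b\le j$. Then
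$$N:=tI_p+\sum_{k\notin A}z_kz_k'\succeq(1-a\eta)M,\qquad\sum_{k\in G}z_kz_k'\preceq2b\eta M\preceq\tfrac12N,$$
where the last step uses $(a+4b)\eta\le1$. Consequently,
$$tI_p+\sum_{k\notin B}z_kz_k'\succeq\tfrac12\sum_{k\notin A}z_kz_k' .$$
The same partition, with the same groups of each kind, occurs along a sequence $t\to0$. For this partition the display holds with $t=0$. Minimizing both quadratic forms over vectors with first entry $1$ gives $s(B)^{-2}\ge\frac12s(A)^{-2}\ge\frac12s_j^{-2}$. $\square$

The second lemma is a concentration function bound of Kolmogorov–Rogozin type, proved by the method of Esseen (1968).

**Lemma A.2.** *Let $u_1,\dots,u_m$ be vectors with $\|u_i\|\ge\rho_i\ge0$, and let $v=(\sum_i\rho_i^2)^{1/2}>0$. For independent random signs $S_i$ and every $t>0$,*
$$P\Bigl(\Bigl\|\sum_iS_iu_i\Bigr\|\le t\Bigr)\le\frac{2(t+\max_i\rho_i)}{v}.$$

*Proof.* If $g$ is a standard normal vector, then
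$$1\{\|y\|\le t\}\le2\exp\bigl(-\|y\|^2/(2t^2)\bigr)=2\,\mathrm E\cos(g'y/t).$$
The probability in question is therefore at most $2\,\mathrm E\prod_i|\cos(g'u_i/t)|$. Drop the factors with $\rho_i=0$ and apply Hölder's inequality with exponents $N_i=v^2/\rho_i^2$. It remains to show that $\mathrm E|\cos(g'u_i/t)|^{N_i}\le(t+\rho_i)/v$.

The density $f$ of $g'u_i/t$ is unimodal and at most $t/(\sqrt{2\pi}\rho_i)$. Hence, for every $x$,
$$\sum_{l\in\mathbb Z}f(x+l\pi)\le\frac{t}{\sqrt{2\pi}\rho_i}+\frac1\pi .$$
Because $\cos x\le\exp(-x^2/2)$ on $[-\pi/2,\pi/2]$,
$$\mathrm E|\cos(g'u_i/t)|^{N_i}\le\Bigl(\frac{t}{\sqrt{2\pi}\rho_i}+\frac1\pi\Bigr)\sqrt{\frac{2\pi}{N_i}}\le\frac{t+\rho_i}{v}.\qquad\square$$

**Proof of Theorem 3.1.** *Lower bound in (i).* Let $I$ be valid and fix a finite $s\in(0,s_j]$. By (4), there are a nonempty set $A$ with $|A|\le j$ and a vector $u=d-Wb$ with $\sum_{k\notin A}u_k^2\le s^{-2}$. Put $f(x,y)=P(y\in I(xu+\xi))$, where $\xi\sim N(0,I_q)$.

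For $t\ge0$, consider data with mean $yu$, so that $\delta=y$, and errors
$$\varepsilon_k=\xi_k+tS_ku_k1\{k\in A\},$$
where the $S_k$ are independent random signs. These errors are independent and symmetric. Each of the two constant sign patterns on $A$ has probability at least $2^{-j}$. Given such a pattern, the law of the data is within total variation distance $t/(s\sqrt{2\pi})$ of the law of $(y\pm t)u+\xi$. Validity therefore implies
$$f(y+t,y)+f(y-t,y)\ge2\Delta-\frac{2t}{s\sqrt{2\pi}},\qquad\Delta=1-2^{j-1}\alpha .$$
Integrating over $0\le t\le T:=\sqrt{2\pi}\Delta s$ gives $\int_{y-T}^{y+T}f(x,y)\,dx\ge\Delta T$.

Now integrate over $|y|\le M$. As in Pratt (1961), $\int f(x,y)\,dy$ is the expected length at mean $xu$. Hence
$$2M\Delta T\le2(M+T)\sup_\theta\mathrm E\,\mathrm{length}\bigl(I(Z\theta+\xi)\bigr).$$
Let $M\to\infty$ and then $s\to s_j$.

*Upper bound in (i).* Assume $s_j<\infty$ and take the $m\le5jp$ groups from Lemma A.1. For a collection $\mathcal A$ of at most $j$ groups, let $r_{\mathcal A}'X$ be the least squares estimate of $\delta$ without those groups. The vector $r_{\mathcal A}$ vanishes on the groups in $\mathcal A$, satisfies $r_{\mathcal A}'Z=(1,0,\dots,0)$, and has norm at most $\sqrt2s_j$. The difference of any two such vectors is orthogonal to the columns of $Z$ and has norm at most $3s_j$.

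For $|\mathcal A|<j$, let $\Pi_{\mathcal A}$ be the orthogonal projection onto the span of $r_{\mathcal A}-r_\emptyset$ and the vectors $r_{\mathcal A}-r_{\mathcal A\cup\{G\}}$, $G\notin\mathcal A$. Its rank is at most $m$, and $\Pi_{\mathcal A}X=\Pi_{\mathcal A}\varepsilon$. Define
$$R=3s_j\max_{|\mathcal A|<j}\|\Pi_{\mathcal A}X\|,\qquad \eta=2^{-j-2},\qquad K=\eta^{-1}(\alpha-2^{-j})^{-1/2},$$
and let $I(X)$ be the closed interval $r_\emptyset'X\pm(K+1)R$.

Under standard normal errors, each of the at most $2^m$ projections satisfies $\mathrm E\exp(\|\Pi_{\mathcal A}X\|^2/4)\le2^{m/2}$. Jensen's inequality gives $\mathrm E\max_{\mathcal A}\|\Pi_{\mathcal A}X\|^2\le6m\log2\le25jp$. The expected length is thus at most $30(K+1)\sqrt{jp}\,s_j$.

To prove validity, represent independent symmetric errors as $\varepsilon=\sum_GS_Ga_G$. Here $a_G$ vanishes outside group $G$, and the $S_G$ are random signs that are independent of each other and of the $a_G$. Condition on the $a_G$. For $|\mathcal A|<j$, put
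$$\rho_{\mathcal A,G}=|r_{\mathcal A}'a_G|,\qquad v_{\mathcal A}=\Bigl(\sum_G\rho_{\mathcal A,G}^2\Bigr)^{1/2}.$$
Let $v$ be the smallest $v_{\mathcal A}$, attained at $\mathcal A^*$.

Since $|(r_\emptyset-r_{\mathcal A^*})'\varepsilon|\le R$, the interval can miss $\delta$ only if $|r_{\mathcal A^*}'\varepsilon|>KR$. This is impossible if $v=0$. If $v>0$, Chebyshev's inequality gives $P(|r_{\mathcal A^*}'\varepsilon|>K\eta v)\le\alpha-2^{-j}$. It remains to show that
$$P(R<\eta v)\le2^{-j}. \tag{8}$$

Suppose first that $\max_G\rho_{\mathcal A,G}\le\eta v_{\mathcal A}$ for some $\mathcal A$ with $|\mathcal A|<j$. Because $r_{\mathcal A\cup\{G\}}'a_G=0$,
$$\rho_{\mathcal A,G}=|(r_{\mathcal A}-r_{\mathcal A\cup\{G\}})'a_G|\le3s_j\|\Pi_{\mathcal A}a_G\| .$$
Apply Lemma A.2 to the vectors $3s_j\Pi_{\mathcal A}a_G$ with $t=\eta v_{\mathcal A}$. This bounds the probability in (8) by $4\eta=2^{-j}$.

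Otherwise, for every $\mathcal A$ with $|\mathcal A|<j$ there is a group $G\notin\mathcal A$ with $\rho_{\mathcal A,G}>\eta v$. I then use a triangular argument of the kind in Odlyzko (1988). Start with $\mathcal A_0=\emptyset$. For $1\le i\le j$, choose such a group $G_i$ for $\mathcal A_{i-1}$ and set
$$\mathcal A_i=\mathcal A_{i-1}\cup\{G_i\},\qquad D_i=(r_{\mathcal A_{i-1}}-r_{\mathcal A_i})'\varepsilon .$$
Then $|D_i|\le R$. Changing $S_{G_i}$ moves $D_i$ by more than $2\eta v$ and does not affect $D_{i+1},\dots,D_j$. Given the other signs, at most one value of $S_{G_i}$ therefore makes $|D_i|<\eta v$. Integrating out $S_{G_1},\dots,S_{G_j}$ in that order gives $P(\max_i|D_i|<\eta v)\le2^{-j}$, which proves (8).

*Part (ii).* Because $p$ is a power of two, $\mathbb R^p$ has an orthonormal basis $f_0,\dots,f_{p-1}$ with all entries equal to $\pm p^{-1/2}$. Take $q=2p-1$. Let the first $p$ observations have mean
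$$\delta f_0+\sum_{l=1}^{p-1}\beta_l(f_l-f_0),$$
and let the last $p-1$ observations have mean $\sqrt p\,\beta$.

I first show that $s_j^2\le8(j+1)$. Delete at most $j$ observations, set $\delta=1$, and let $\beta$ be arbitrary. We must show that the remaining means have squared norm at least $1/(8(j+1))$. This is clear if the second block contributes more than $1/4$, so suppose it does not.

The first block has mean $y=\sum_l\gamma_lf_l$, where $\gamma=(1-\sum_l\beta_l,\beta_1,\dots,\beta_{p-1})$. The entries of $\gamma$ sum to one, so $\|\gamma\|_1\ge1$. By the Cauchy–Schwarz inequality, the $\beta_l$ whose observations were not deleted have absolute sum at most $1/2$. The other entries of $\gamma$, of which there are at most $j+1$, have absolute sum at most $\sqrt{j+1}\,\|y\|$. Hence
$$1\le\|\gamma\|_1\le2\sqrt{j+1}\,\|y\| .$$
Each entry of $y$ has square at most $\|\gamma\|_1^2/p\le\|y\|^2/(2j)$. Deleting $j$ entries leaves a squared norm of at least $\|y\|^2/2\ge1/(8(j+1))$, as claimed.

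Next let $\xi\sim N(0,I_q)$. Write its first block as $\sum_lg_lf_l$, so that the $g_l$ are independent standard normal variables, and put
$$\Theta=(g_0+\dots+g_{p-1},\ g_1,\dots,g_{p-1})' .$$
The vector $\varepsilon^*=\xi-Z\Theta$ is zero in the first block and has independent $N(0,1+p)$ entries in the second. It is therefore an admissible error vector.

Draw $\theta\sim N(0,M^2I_p)$ independently of $\xi$, and let
$$X=Z\theta+\xi=Z(\theta+\Theta)+\varepsilon^* .$$
A valid interval contains $\theta_1$ with probability at least $1-\alpha$. As $M\to\infty$, the total variation distance between the laws of $(\theta+\Theta,\varepsilon^*)$ and $(\theta,\varepsilon^*)$ tends to zero. The interval thus also contains $\theta_1+\Theta_1$ with probability at least $1-\alpha-o(1)$.

Let $\zeta=1/2-\alpha$. Since $\Theta_1\sim N(0,p)$, we have $P(|\Theta_1|\le\zeta\sqrt p)\le\zeta$. The length therefore exceeds $\zeta\sqrt p$ with probability at least $\zeta-o(1)$. Conclude that
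$$\ell_\alpha(Z)\ge\zeta^2\sqrt p\ge\frac{\zeta^2}{\sqrt{8(j+1)}}\,\sqrt p\;s_j.\qquad\square$$

**Proof of Theorem 4.2.** Let $\varepsilon$ have the limiting distribution in (5). By (3) and the continuous mapping theorem,
$$\sqrt n\,\bigl(L(\hat\gamma_n)-\delta_n\bigr)=L\bigl(\sqrt n(\hat\gamma_n-Z\theta_n)\bigr)\rightsquigarrow L(\varepsilon).$$
The limit is a minimum of finitely many nondegenerate normal variables and has no atoms. If $\sqrt n\,\delta_n\to h\in[0,\infty]$, the rejection probability therefore converges to $P(L(\varepsilon)>-h)$. For $h=0$, this is at most $2^{-\tau}$ by Theorem 2.1. For $h=\infty$, it equals one. For finite $h>0$, the union bound shows that it is at least $1-\sum_J\Phi(-h/\sigma_J)$. $\square$
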